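# Identifiability of diffusion processes by the innovation method from noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The innovation method estimates a diffusion process from the conditional mean and variance of each observation given the previous ones. Its asymptotic theory assumes that these two moments identify the model. Here this assumption is proved for ergodic scalar diffusions observed in Gaussian noise, at any sampling period and any positive noise level. The conditional mean alone determines the drift, the diffusion coefficient and the noise variance. The only exception is the Ornstein–Uhlenbeck process, for which one scale factor is left to the conditional variance. Strong consistency of the exact innovation estimator follows. For partially observed reversible diffusions of any dimension, under a tail condition, the two moments are shown to determine the law of the observations. Examples show that these identification results fail when the noise is removed.

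## 1 Introduction

The likelihood of a diffusion process observed with noise at discrete times is rarely explicit. The innovation method (Ozaki 1994) replaces it by a Gaussian criterion that involves only the one-step predictor of the observations and the variance of its error. Jimenez (2012) studies approximations to this estimator for observations distant in time. His Lemma 6 and Theorem 7 assume that the model is uniquely identifiable. As in Ljung & Caines (1979) and Bollerslev & Wooldridge (1992), what is needed is identifiability by the two conditional moments, which is on its face much stronger than identifiability by the law of the data. This raises a question: can the innovation method confuse two nonlinear models that the likelihood distinguishes?

The available results do not decide this. Hansen et al. (1998), Douc et al. (2011) and Gassiat et al. (2020) work with the full law of the observations. With continuous observations the causal estimate of the signal determines the likelihood (Kailath 1969). With discrete observations and known noise variance the same is true of the filter mean, by Tweedie's formula (Robbins 1956). The predictor, however, is the filtered value of an unknown nonlinear function of the state, so that formula does not apply. The closest result appears to be that of Liu et al. (2022), who identify a finite hidden Markov chain in Gaussian noise from a conditional mean. They assume a known noise variance, an invertible doubly stochastic transition matrix, and linearly independent state means of equal norm. In particular, the number of states cannot exceed the dimension of the observations.

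In this paper the question is settled for ergodic diffusions on the line, with no parametric or genericity assumption and with unknown noise variance. Two such models have the same predictor only if they are equal, or are Ornstein–Uhlenbeck models with the same drift and the same signal-to-noise ratio. Thus the familiar scale ambiguity of the Kalman filter is the only one. The proof combines the oscillation theory of Gantmacher & Krein (2002) with an induction modelled on the uniqueness of highest weight representations. The use of Lie algebras attached to a filter goes back to the theory of estimation algebras (see Hazewinkel & Marcus 1982).

Section 2 fixes the model and the estimator. Section 3 contains the identification theorem, the consistency of the estimator, a theorem for partial observations, and the noise free examples. A spectral lemma is proved in the Appendix.

## 2 Notation and preliminaries

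Consider the continuous-discrete state space model
$$dx(t)=f(x(t))\,dt+g(x(t))\,dw(t), \tag{1}$$
$$z_k=x(t_k)+e_k,\qquad t_k=k\delta, \tag{2}$$
where $\delta>0$ is fixed and the $e_k$ are i.i.d. $\mathcal N(0,\Pi)$, independent of $x$.

**Definition 1.** The model $(f,g,\Pi)$ is *regular* if $\Pi>0$, the functions $f$ and $g>0$ are locally Lipschitz on $\mathbb R$, $xf(x)+g^2(x)\le K(1+x^2)$ for some $K$, and (1) has an invariant probability $\pi$ with finite second moment.

Let $P$ be the transition operator over time $\delta$, and $\langle\cdot,\cdot\rangle$ the inner product of $L^2(\pi)$. Three classical facts are used.

* **(P1)** $P$ is a positive, injective, self-adjoint contraction of $L^2(\pi)$. Its logarithm is $\delta$ times the generator, so $P$ determines $f$ and $g$. The transition laws have positive, symmetric, jointly continuous densities with respect to $\pi$ (Itô & McKean 1965, §4.11).
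* **(P2)** The density $p$ of $P$ satisfies $\det[p(x_i,y_j)]>0$ whenever $x_1<\dots<x_n$ and $y_1<\dots<y_n$ (Karlin & McGregor 1959, 1960).
* **(P3)** $P|x|^3\le K'(1+|x|^3)$ with $K'=K'(K,\delta)$, by Itô's formula for $(1+x^2)^{3/2}$. Hence $Px$ and $Px^2$ are continuous.

Put
$$X=x/\Pi,\qquad \varphi=e^{-x^2/(4\Pi)} .$$
If $\rho$ is the prediction law of $x(t_k)$ and $z$ is then observed, the prediction law $\rho^z$ of $x(t_{k+1})$ is given by
$$\rho^z(u)=\frac{\rho(e^{zX}\varphi^2Pu)}{\rho(e^{zX}\varphi^2)} . \tag{3}$$
A *record* $Z$ is a finite sequence of real numbers, and $Zz$ is the record $Z$ followed by $z$. Iterating (3) defines $\rho^Z$. For nonempty $Z$, the *predictor* $\mu(\rho,Z)$ is the mean of $\rho^Z$, and the *innovation variance* $\Sigma(\rho,Z)$ is the variance of $\rho^Z$ plus $\Pi$. By (P3) and the Gaussian factor in (3), both are finite for every probability $\rho$, and are continuous in $Z$ and weakly continuous in $\rho$.

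**Definition 2** (Ozaki 1994). For a family of regular models indexed by $\theta\in\mathcal D_\theta$, the innovation estimator $\widehat\theta_M$ is a minimizer of
$$U_M(\theta)=\sum_{k=1}^{M-1}\Big\{\ln\Sigma_k+\frac{(z_k-\mu_k)^2}{\Sigma_k}\Big\},$$
where $\mu_k$ and $\Sigma_k$ are computed under $\theta$ from the initial law $\pi_\theta$ and the record $(z_0,\dots,z_{k-1})$.

Throughout, $\mu_k$ and $\Sigma_k$ are the exact conditional moments. Recursions with a linear update, such as the extended Kalman and Local Linearization filters, give other quantities in general and are not studied here.

## 3 Identifiability from the innovations

### 3.1 Uniqueness

The analysis is based on the operator $T=\varphi P\varphi$, which describes the filter when the observed value is zero.

**Lemma 3.** *$T$ is compact on $L^2(\pi)$, with simple eigenvalues $\tau_0>\tau_1>\dots>0$. It has an orthonormal basis of continuous eigenfunctions $\psi_n$ such that:*

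*(a) $\psi_0>0$, and $\psi_1/\psi_0$ is strictly increasing;*

*(b) $\langle\psi_n,X\psi_{n+1}\rangle>0$ for all $n$;*

*(c) $\|X\psi_n\|^2\le (4/\Pi)\ln(1/\tau_n)$;*

*(d) for every $\rho$, the prediction law after $j$ zero observations converges weakly, as $j\to\infty$, to the probability $\rho_*$ proportional to $(\psi_0/\varphi)\pi$.*

The proof is in the Appendix. Define
$$v_\emptyset=\psi_0,\qquad v_{Zz}=T(e^{zX}v_Z). \tag{4}$$
These functions are positive and belong to $\varphi L^2(\pi)$. By (3) and the symmetry of $P$, the law $\rho_*^Z$ is proportional to $(v_Z/\varphi)\pi$.

Now take two regular models, and mark the objects of the second with a tilde. Let $q=\tau_1/\tau_0$. Write the eigenvalues of $T$ as $\tau_0q^a$, $a\in\Lambda$, and those of $\widetilde T$ as $\tilde\tau_0q^a$, $a\in\widetilde\Lambda$. The exponents are called *levels*. They form locally finite unbounded subsets of $[0,\infty)$, and the first two levels in $\Lambda$ are $0$ and $1$.

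From now on the eigenfunctions are indexed by their levels, and $a^-$ denotes the predecessor of $a$ in $\Lambda$. Set
$$X_{ab}=\langle\psi_a,X\psi_b\rangle,\qquad \xi_a(Z)=\frac{\langle\psi_a,v_Z\rangle}{\langle\psi_0,v_Z\rangle},$$
with the convention that these symbols are zero when an index is not a level. Lemma 3 gives
$$X_{a^-,a}>0,\qquad \sum_bX_{ab}^2\le C(1+a). \tag{5}$$
Let $\mathcal R$ be the algebra of functions on records generated by all the $\xi_a$ and $\tilde\xi_a$. Since $\xi_a(Z0)=q^a\xi_a(Z)$, and likewise for $\tilde\xi_a$, this algebra is graded, with $\xi_a$ and $\tilde\xi_a$ of degree $a$.

**Lemma 4.** *(a) Let $F_c\in\mathcal R$ have degree $c$, where $c$ ranges over a locally finite subset of $[0,\infty)$. If $\sum_c F_c$ converges absolutely to zero at every record, then every $F_c$ is zero.*

*(b) For each real $d$ there is a derivation $D_d$ of $\mathcal R$ such that*
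$$D_d\xi_a=X_{a,a+d}\,\xi_{a+d}-X_{0d}\,\xi_d\xi_a,\qquad D_d\tilde\xi_a=\widetilde X_{a,a+d}\,\tilde\xi_{a+d}-\widetilde X_{0d}\,\tilde\xi_d\tilde\xi_a . \tag{6}$$

*(c) $\mathcal R$ has no zero divisors, $\xi_a\ne0$ for $a\in\Lambda$, and $\tilde\xi_a\neq0$ for $a\in\widetilde\Lambda$.*

**Proof.** (a) Appending $j$ zeros to $Z$ gives $\sum_cq^{jc}F_c(Z)=0$. As $j\to\infty$, the lowest nonzero term would dominate the sum, so there is none.

(b) Formula (6) defines a derivation on formal polynomials, and we must check that it preserves their relations. Let $F$ be a polynomial of degree $c$, homogeneous for the grading, that vanishes at every record. By (4),
$$\xi_a(Zz)=q^a\frac{\langle\psi_a,e^{zX}v_Z\rangle}{\langle\psi_0,e^{zX}v_Z\rangle}.$$
By Parseval's identity, the derivative of this expression at $z=0$ is the absolutely convergent series $q^a\sum_d(D_d\xi_a)(Z)$. The same holds for $\tilde\xi_a$. Differentiating $F(Zz)=0$ therefore gives $q^c\sum_d(D_dF)(Z)=0$, and (a) shows that each $D_dF$ vanishes.

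(c) The elements of $\mathcal R$ are real analytic on the records of each fixed length. They are unchanged when zeros are put in front of a record, so two nonzero elements are both nonzero on records of some common length. Hence their product is nonzero. Finally, $D_{a^--a}\,\xi_a=X_{a,a^-}\xi_{a^-}$ and $\xi_0=1$, so $\xi_a\neq0$ by (5) and induction. The same argument applies to $\tilde\xi_a$. ∎

The same derivations act on both models, so one relation between the models generates others. Note that the quadratic terms in (6) are absent when $d<0$. The next lemma isolates the exceptional case.

**Lemma 5.** *Suppose that $1$ is the least positive level of both models, that $\xi_1$ is a multiple of $\tilde\xi_1$, and that*
$$\xi_1^2=\alpha\xi_2+\tilde\alpha\tilde\xi_2 \tag{7}$$
*for some constants $\alpha,\tilde\alpha$. Then both diffusions are Ornstein–Uhlenbeck processes.*

**Proof.** Assume until Step 5 that both terms on the right of (7) are nonzero. The hypotheses are then symmetric in the two models, and $2$ is a level of both.

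*Step 1: there is no level in $(1,2)$.* Suppose that $s=2^->1$. Since $s-1$ is not a level, $D_{s-2}\xi_1=0$. Applying $D_{s-2}$ to (7) gives $\xi_s\in\mathbb R\tilde\xi_s$. Since $2-s$ is a level of neither model, applying $D_{2-s}$ then gives $\xi_2\in\mathbb R\tilde\xi_2$. By (7), $\xi_2$ is a multiple of $\xi_1^2$. Thus $D_{s-2}\xi_2=0$, contrary to (5).

*Step 2: if a derivation $H$ has all the $\xi_a$ and $\tilde\xi_a$ as eigenvectors, then $H\xi_a=\gamma a\xi_a$ for a constant $\gamma$.* Multiplication of each homogeneous element by its degree is a derivation. Subtracting a multiple of it, we may assume $H\xi_1=H\tilde\xi_1=0$, and we must show that $H=0$. Otherwise, let $a$ be the least level at which $H$ does not annihilate both $\xi_a$ and $\tilde\xi_a$. By Step 1, $a\ge2$, and by symmetry we may assume $H\xi_a\ne0$.

Say that a derivation $Y$ *starts at* $s\in\Lambda$ if it annihilates all elements of degree less than $s$, $Y\xi_s$ is a nonzero multiple of $\xi_a$, and $Y\tilde\xi_s\in\mathbb R\tilde\xi_a$. Thus $H$ starts at $a$. If $Y$ starts at $s>2$, then $Y'=[Y,D_{s-s^-}]$ starts at $s^-$. Indeed, $Y'$ annihilates the degrees below $s^-$, and
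$$Y'\xi_{s^-}=X_{s^-,s}\,Y\xi_s,\qquad Y'\tilde\xi_{s^-}=\widetilde X_{s^-,s}\,Y\tilde\xi_s,$$
because both factors of the quadratic term in (6) have degree less than $s$.

Hence some $Y$ starts at $2$. Applying it to (7) gives $\xi_a\in\mathbb R\tilde\xi_a$. Lowering this relation through the consecutive levels of $\Lambda$ gives $\xi_2\in\mathbb R\tilde\xi_2$. Again $\xi_2$ is a multiple of $\xi_1^2$, so $Y\xi_2=0$, a contradiction.

*Step 3: the matrix of $X$.* Let $X^{(d)}$ be the matrix that retains only the entries $X_{a,a+d}$. Formula (6) is the linear vector field of $X^{(d)}$ written in the projective coordinates $\xi_a$. Commutators of the $D_d$ therefore correspond, up to sign, to commutators of the $X^{(d)}$, and a diagonal matrix $y$ corresponds to $\xi_a\mapsto(y_{aa}-y_{00})\xi_a$. By Step 2, every iterated commutator of the $X^{(d)}$ whose shifts sum to zero has diagonal entries affine in the level.

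For $d>0$, the commutator $[X^{(d)},X^{(-d)}]$ gives
$$X_{a,a+d}^2-X_{a-d,a}^2=X_{0d}^2+\gamma_da,\qquad a\in\Lambda. \tag{8}$$
The sum of the left side over $a\le N$ is nonnegative for every $N$, so $\gamma_d\ge0$. If $\gamma_d>0$, induction in (8) shows that every $a=1+jd$, $j\ge0$, is a level and that $X_{a,a+d}^2$ grows quadratically in $j$. This contradicts (5), so $\gamma_d=0$.

For $0<d<1$ we have $X_{0d}=0$, and (8) gives $X^{(d)}=0$. By (5), consecutive levels are at least $1$ apart. For $d=1$, (8) gives $X_{n,n+1}^2=(n+1)\sigma^2$, where $\sigma=X_{01}$. Hence $\Lambda=\{0,1,2,\dots\}$ and $X_{n,n+1}=\sigma\sqrt{n+1}$. The entries $X_{nn}$ are affine in $n$ and are $O(\sqrt n)$, so they are constant.

For an integer $d\ge2$, write $X_{n,n+d}=F(n)\sqrt{n!/(n+d)!}$, with $F=0$ on the negative integers. Commutation with $X^{(-1)}$ replaces $d$ by $d-1$ and $F$ by $\sigma\nabla F$, where $\nabla F(n)=F(n)-F(n-1)$. So $\nabla^dF$ is affine on $n\ge0$. Summing $d$ times, either $F=0$ or $F$ is a polynomial of degree at least $d$ on $n\geq0$. In the second case $X_{n,n+d}^2$ grows at least like $n^d$, contrary to (5). We conclude that
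$$X\psi_n=\sigma\sqrt{n+1}\,\psi_{n+1}+X_{00}\psi_n+\sigma\sqrt n\,\psi_{n-1}. \tag{9}$$

*Step 4: the transition law.* By (9), the $\psi_n/\psi_0$ are the normalized Hermite polynomials in $(X-X_{00})/\sigma$. They are orthonormal for $\psi_0^2\pi$, so this measure has Gaussian moments and is Gaussian. The eigenvalues of $T$ are $\tau_0q^n$. Writing $\pi(x)$ for the invariant density, Mehler's formula gives
$$\sqrt{\pi(x)}\,p(x,y)\sqrt{\pi(y)}=\exp\{Q(x)+Q(y)-\beta(x-y)^2\},$$
where $\beta>0$ and $Q$ is a polynomial of degree at most two.

This kernel is bounded on $L^2(dx)$, so $Q$ is bounded above. It has the eigenfunction $\sqrt\pi$, so it is not a Gaussian convolution, and $Q$ is not constant. Thus $Q=\text{const}-c(x-x_0)^2$ with $c>0$. The kernel then has the positive eigenfunction $e^{-s(x-x_0)^2}$, where $s=\sqrt{c^2+2c\beta}$. By Jentzsch's theorem this function is proportional to $\sqrt\pi$. Hence the stationary pair $(x(0),x(\delta))$ is Gaussian with correlation in $(0,1)$. So $P$ is an Ornstein–Uhlenbeck transition operator, and (P1) gives the conclusion.

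*Step 5: one term of (7) vanishes.* Suppose, say, that $\alpha\xi_2=0$. Steps 1–4 apply to two copies of the second model, which is therefore Ornstein–Uhlenbeck and satisfies (9). Applying $D_{-1}$ to the relation $\tilde\xi_1^2\in\mathbb R\tilde\xi_2$ shows that $\tilde\xi_1^2=\sqrt2\,\tilde\xi_2$, that is, $D_1\tilde\xi_1=0$. Then $D_1\xi_1=0$, which reads $X_{01}\xi_1^2=X_{12}\xi_2$. Steps 1–4 now apply to two copies of the first model. ∎

**Theorem 6.** *Let $(f,g,\Pi)$ and $(\tilde f,\tilde g,\widetilde\Pi)$ be regular models. Suppose that, for some initial laws $\rho$ and $\tilde\rho$,*
$$\mu(\rho,Z)=\tilde\mu(\tilde\rho,Z)\quad\text{for every nonempty record }Z.$$
*Then either the two models are equal, or $g$ and $\tilde g$ are constant and*
$$f(x)=\tilde f(x)=-\kappa(x-\bar x),\qquad g^2/\Pi=\tilde g^2/\widetilde\Pi \tag{10}$$
*for some $\kappa>0$ and $\bar x\in\mathbb R$. If the innovation variances also agree at every nonempty record, the models are equal.*

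**Proof.** Put $j$ zeros in front of $Z$ and let $j\to\infty$. By Lemma 3(d), we may assume that $\rho=\rho_*$ and $\tilde\rho=\tilde\rho_*$.

*Step 1: the first level.* Let $m=Px$, which is strictly increasing by (P2). Then
$$\mu(\rho_*,Z0)=\frac{\langle\varphi m,v_Z\rangle}{\langle\varphi,v_Z\rangle}.$$
Let $\mu_*$ be the value of this expression at $Z=\emptyset$, which is the same for both models. Expanding in eigenfunctions gives $\mu(\rho_*,Z0)-\mu_*=A/B$, where $A=\sum_aA_a\xi_a$, $B=\sum_aB_a\xi_a$, and
$$A_a=\frac{\langle\varphi(m-\mu_*),\psi_a\rangle}{\langle\varphi,\psi_0\rangle},\qquad B_a=\frac{\langle\varphi,\psi_a\rangle}{\langle\varphi,\psi_0\rangle}.$$
Both series converge absolutely, $A_0=0$ and $B_0=1$. The coefficient $A_1$ is the covariance of $m$ and $\psi_1/\psi_0$ under the probability proportional to $\varphi\psi_0\pi$. Both functions are strictly increasing, so $A_1>0$. The same holds at the least positive level of the second model.

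The hypothesis gives
$$A\widetilde B=\widetilde AB, \tag{11}$$
and this identity holds degree by degree, by Lemma 4(a). Its lowest terms show that $1$ is the least positive level of both models and that $\xi_1=c\,\tilde\xi_1$ with $c>0$.

*Step 2: the exceptional case.* If a relation (7) holds, both diffusions are Ornstein–Uhlenbeck by Lemma 5. The filter started from $\rho_*$ is then the steady state Kalman predictor
$$\mu_{k+1}-\bar x=r(1-G)(\mu_k-\bar x)+rG(z_k-\bar x),$$
where $r=e^{-\kappa\delta}$, $G=V/(V+\Pi)$ and $V=r^2(1-G)V+g^2(1-r^2)/(2\kappa)$. The coefficients of the last two observations determine $r$ and $G$. The constant term then determines $\bar x$, and the equation for $V$ determines $g^2/\Pi$. This proves (10). Since $\Sigma=\Pi/(1-G)$, equal innovation variances give $\Pi=\widetilde\Pi$.

Assume from now on that no relation (7) holds.

*Step 3: $\xi_a=\tilde\xi_a$ for all $a$.* Applying $D_{-1}$ and $D_1$ to $\xi_1=c\tilde\xi_1$ gives $X_{01}=c\widetilde X_{01}$ and
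$$X_{12}\xi_2-c\widetilde X_{12}\tilde\xi_2=(1-c^{-2})X_{01}\xi_1^2 .$$
Hence $c=1$.

Let $a>1$ be a level of either model, say $a\in\Lambda$, and suppose that $\xi_b=\tilde\xi_b$ for all $b<a$. The two models then have the same levels below $a$. Applying $D_{-b}$ shows that $X_{0b}=\widetilde X_{0b}$ for $0<b<a$. Put $s=a^-\ge1$ and apply $D_{a-s}$ to $\xi_s=\tilde\xi_s$. Since $0<a-s<a$, the quadratic terms cancel, leaving
$$X_{sa}\xi_a=\widetilde X_{sa}\tilde\xi_a .$$
So $a$ is also the successor of $s$ in $\widetilde\Lambda$. Applying $D_{s-a}$ gives $X_{sa}^2=\widetilde X_{sa}^2$. Both entries are positive by (5), so $\xi_a=\tilde\xi_a$. This completes the induction, and also shows that $X_{0a}=\widetilde X_{0a}$ for all $a>0$.

*Step 4: $B_a=\widetilde B_a$ for all $a$.* Write (11) as $(A-\widetilde A)\widetilde B=\widetilde A(B-\widetilde B)$, and let $\mathcal L$ be the linear span of the $\xi_a$. Suppose that $a\ge1$ is the least level with $B_a\ne\widetilde B_a$. The lowest term on the right is a nonzero multiple of $\xi_1\xi_a$, which is nonzero by Lemma 4(c). The lowest term on the left lies in $\mathcal L$. Hence $\xi_1\xi_a\in\mathcal L$.

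If $a>1$, apply $D_d$ with $d=a^--a<0$. This derivation preserves $\mathcal L$ and maps $\xi_1$ to a constant, so $\xi_1\xi_{a^-}\in\mathcal L$. After finitely many steps we obtain $\xi_1^2\in\mathcal L$. This is a relation (7), a contradiction.

*Step 5: recovery of the model.* Put $N(Z)=\langle\psi_0,v_Z\rangle$ and $J(Zz)=\langle\varphi,e^{zX}v_Z\rangle$. By (4),
$$e^{zX}v_Z=\tau_0^{-1}N(Zz)\sum_aq^{-a}\xi_a(Zz)\psi_a.$$
Consequently
$$\partial_z\ln N(Zz)=\sum_aX_{0a}q^{-a}\xi_a(Zz),\qquad \frac{J(Zz)}{N(Zz)}=\frac{\langle\varphi,\psi_0\rangle}{\tau_0}\sum_aB_aq^{-a}\xi_a(Zz).$$
Also $N(Z0)=\tau_0N(Z)$. Let $b=\widetilde X_{00}-X_{00}$ and $\lambda=\tilde\tau_0/\tau_0$. By Steps 3 and 4 there is a constant $C>0$, independent of $n$, such that
$$\widetilde J(z_1,\dots,z_n)=C\lambda^ne^{b(z_1+\dots+z_n)}J(z_1,\dots,z_n).$$

For $n=1$ and $n=2$, $J$ is the Laplace transform, at the arguments $z_i/\Pi$, of the measures
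$$\varphi(x)\psi_0(x)\pi(dx)\qquad\text{and}\qquad\varphi(x)\psi_0(x)\pi(dx)\,P(x,dy)\,\varphi^2(y).$$
Let $\iota(x)=\widetilde\Pi(x/\Pi+b)$. By uniqueness of Laplace transforms, for almost every $x$ the measure $\tilde\varphi^2\widetilde P(\iota(x),\cdot)$ is the image under $\iota$ of $\lambda\varphi^2P(x,\cdot)$. Both transition kernels have total mass one, so
$$Pu=0\ \text{ a.e.},\qquad\text{where } u=\lambda\varphi^2/(\tilde\varphi^2\circ\iota)-1 .$$

The function $\ln(1+u)$ is a polynomial of degree at most two. If $u\not\equiv0$, its zeros divide $\mathbb R$ into at most three intervals $I_j$ on which it has constant sign. By (P2), $\det[P(|u|1_{I_j})(x_i)]>0$ for ordered points $x_i$, which contradicts $Pu=0$. Hence $u\equiv0$, that is,
$$\widetilde\Pi(X+b)^2-\Pi X^2+2\ln\lambda\equiv0.$$
Therefore $\widetilde\Pi=\Pi$, $b=0$, $\lambda=1$ and $\widetilde P=P$. By (P1), the models are equal. ∎

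The exception in Theorem 6 does occur: two models satisfying (10), started from their invariant laws, have the same Kalman gains at every step. For every other regular model, the predictor already determines the innovation variance and the likelihood. If $\Pi$ is known, the predictor identifies every regular model.

### 3.2 Asymptotic properties

Since Theorem 6 allows arbitrary initial laws, it also applies to filters that have run from the infinite past. This is what consistency requires.

**Theorem 7.** *Let $\mathcal D_\theta\subset\mathbb R^p$ be compact, and let distinct parameters give distinct regular models $(f_\theta,g_\theta,\Pi_\theta)$, with a common constant $K$. Suppose that $f$, $g$ and $\Pi$ are continuous in $(x,\theta)$ and that $\sup_\theta\pi_\theta(x^2)<\infty$. If the data come from the stationary model with parameter $\theta_0\in\mathcal D_\theta$, then $\widehat\theta_M\to\theta_0$ with probability one.*

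**Proof.** The law $P_\theta(x,\cdot)$ is weakly continuous in $(\theta,x)$, by stability of well-posed martingale problems under locally uniform convergence of their coefficients (Stroock & Varadhan 1979, Theorem 11.1.4). Together with (P3), this shows that the update (3) and the function
$$\ell(\theta,\rho,z,z')=\ln\Sigma_\theta(\rho,z)+\frac{(z'-\mu_\theta(\rho,z))^2}{\Sigma_\theta(\rho,z)}$$
are jointly continuous. Moreover, $\ell\ge\min_\theta\ln\Pi_\theta$.

*The true parameter.* Extend the data to a two-sided stationary ergodic sequence. Let $\rho_k^\circ$ be the conditional law of $x(t_k)$ given $(z_j)_{j<k}$, and let $\mu_k^\circ$ and $\Sigma_k^\circ$ be the corresponding mean and variance of $z_k$. Breiman's (1957) theorem states that, for an ergodic shift $S$, $M^{-1}\sum_{k<M} F_k\circ S^k\to EF$ a.s. whenever $F_k\to F$ a.s. and $E\sup_k|F_k|<\infty$. For the terms of $U_M(\theta_0)$, these hypotheses follow from martingale convergence and Doob's inequalities. Hence
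$$M^{-1}U_M(\theta_0)\to\ell^\circ:=E\ln\Sigma_1^\circ+1\quad\text{a.s.} \tag{12}$$
Fix a data sequence for which (12) holds, $M^{-1}\sum_{k<M}z_k^2$ converges, and the empirical laws of the shifts converge to the true law. Almost every sequence has these properties. Let $\theta^*$ be a limit point of $\widehat\theta_M$.

*Tightness.* Let $\rho_k^\theta$ be the prediction laws under $\theta$, and put
$$s_k=-\ln\rho_k^\theta\big(e^{-(z_k-x)^2/(2\Pi_\theta)}\big)\ge0.$$
With the data held fixed, Jensen's inequality gives, uniformly in $\theta$,
$$\sum_{k<M}s_k=-\ln E_\theta\exp\Big(-\sum_{k<M}\frac{(z_k-x(t_k))^2}{2\Pi_\theta}\Big)\le\sum_{k<M}\frac{\pi_\theta((z_k-x)^2)}{2\Pi_\theta}\le CM .$$
Thus $s_k\le R$ and $|z_k|\le R$ for all but a fraction $O(1/R)$ of the indices. For such $k$, (3) and (P3) bound $\rho_{k+1}^\theta(|x|^3)$ in terms of $R$ alone.

The empirical laws of the shifts of $(\rho_k^{\widehat\theta_M},z_k)_{k<M}$ are therefore tight. Along a subsequence on which $\widehat\theta_M\to\theta^*$, they converge to the law of a stationary process $(\rho_k,z_k)_{k\in\mathbb Z}$. In this process, $(z_k)$ has the true law and $(\rho_k)$ obeys (3) with parameter $\theta^*$. Since $\ell$ is continuous and bounded below, and $U_M(\widehat\theta_M)\le U_M(\theta_0)$,
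$$E\,\ell(\theta^*,\rho_0,z_0,z_1)\le\ell^\circ . \tag{13}$$

*Dependence on the past only.* Theorem 1 of Douc et al. (2009), applied with $V\equiv1$ to a deterministic data sequence, gives the following. For a kernel with positive continuous density observed through (2), the filters started from any two laws merge in total variation whenever $\limsup_n n^{-1}\sum_{k<n}z_k^2<\infty$. By stationarity, $\rho_0$ is thus the limit in probability of the filter started from $\pi_{\theta^*}$ at time $-n$. Hence $\rho_0$ is a function of $(z_j)_{j<0}$.

*Identification.* Write $\mu=\mu_{\theta^*}(\rho_0,z_0)$ and $\Sigma=\Sigma_{\theta^*}(\rho_0,z_0)$. Conditioning on $(z_j)_{j\le0}$ in (13) gives
$$E\Big[\frac{\Sigma_1^\circ}{\Sigma}-1-\ln\frac{\Sigma_1^\circ}{\Sigma}+\frac{(\mu-\mu_1^\circ)^2}{\Sigma}\Big]\le0 .$$
So $\mu=\mu_1^\circ$ and $\Sigma=\Sigma_1^\circ$ a.s., and by stationarity the same holds at all times. Given $(z_j)_{j<0}$, each block $(z_0,\dots,z_k)$ has a positive density. For almost every past, therefore, the model $\theta^*$ started from $\rho_0$ and the model $\theta_0$ started from $\rho_0^\circ$ have the same predictor and innovation variance at almost every record. By continuity they agree at every record, and Theorem 6 gives $\theta^*=\theta_0$. ∎

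The only identifiability condition in Theorem 7 is that distinct parameters give distinct coefficients or noise variances. Any estimator needs this condition, and it can be read directly from the equations.

### 3.3 Models with partial and nonlinear observations

Property (P2) is not available in higher dimensions, but self-adjointness suffices under a tail condition. Let $x(t_k)$ be a stationary Markov chain with law $\pi$ on any state space, observed through
$$z_k=h(x(t_k))+e_k\in\mathbb R^r,\qquad e_k\sim\mathcal N(0,\Pi),$$
with $\Pi$ positive definite. Assume that its transition operator $P$ is self-adjoint and injective on $L^2(\pi)$, as it is for every reversible diffusion. Assume also that
$$\int(1+|h|^2)\exp\big(\tfrac12h^\top\Pi^{-1}h\big)\,d\pi<\infty . \tag{14}$$

**Theorem 8.** *Suppose that two such models, started from their invariant laws, have the same predictor at every nonempty record. If $\Pi=\widetilde\Pi$, or if their innovation variances agree at one record, then $\Pi=\widetilde\Pi$ and the two observation processes have the same law.*

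**Proof.** Put $X=\Pi^{-1}h$, $\varphi=\exp(-h^\top\Pi^{-1}h/4)$ and $T=\varphi P\varphi$. Define $v_Z$ by the recursion in (4), now with $v_\emptyset=\varphi$. The prediction law after $Z$ is proportional to $(v_Z/\varphi)\pi$. In $L^2(\pi\otimes\tilde\pi)$, set
$$\mathbf T=T\otimes\widetilde T,\qquad \mathbf v_Z=v_Z\otimes\tilde v_Z,\qquad S=X(x)+\widetilde X(\tilde x),\qquad \mathbf b=\frac{h(x)-\tilde h(\tilde x)}{\varphi(x)\tilde\varphi(\tilde x)} .$$
By (14), the components of $\mathbf b$ are square integrable. Equality of the predictors means that $\langle\mathbf b,\mathbf v_Z\rangle=0$ for all nonempty $Z$.

Let $\mathcal K$ be the closed span of the vectors $e^{z^\top S}\mathbf v_Z$, over all $z\in\mathbb R^r$ and all records $Z$. Since $\mathbf T(e^{z^\top S}\mathbf v_Z)=\mathbf v_{Zz}$, we have $\mathbf T\mathcal K\subset\mathcal K$ and $\mathbf{Tb}\perp\mathcal K$. As $\mathbf T$ is self-adjoint, it commutes with the orthogonal projection $\mathbf E$ onto $\mathcal K$. Thus $\mathbf{TEb}=0$, and injectivity gives $\mathbf{Eb}=0$.

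Hence $\langle\mathbf b,e^{z^\top S}\mathbf v_Z\rangle=0$ for all $z$ and $Z$. If $\Gamma_Z$ is the cumulant generating function of $h$ under the prediction law after $Z$, this reads
$$(\nabla\Gamma_Z)(\Pi^{-1}z)=(\nabla\widetilde\Gamma_Z)(\widetilde\Pi^{-1}z).$$
Differentiating at $z=0$ and adding the identity matrix gives $\Sigma\Pi^{-1}=\widetilde\Sigma\widetilde\Pi^{-1}$. So $\Pi=\widetilde\Pi$ under either hypothesis, and then $\Gamma_Z=\widetilde\Gamma_Z$. Every observation therefore has the same conditional law in the two models. ∎

Within this class, the innovation method separates exactly the same models as the likelihood. Condition (14) holds at every noise level if $h$ is bounded. It also holds for gradient systems $dx=-\nabla V(x)\,dt+\sigma\,dw$ with $V(x)/|x|^2\to\infty$, observed through $h(x)=Cx$ for any matrix $C$.

### 3.4 Models with noise free complete observations

The noise is essential in Theorems 6 and 8.

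**Example 1.** For $dx=-x\,dt+g(x)\,dw$ with bounded $g$ and $\Pi=0$, the predictor is $e^{-\delta}z_{k-1}$. It carries no information about $g$. For every $\Pi>0$, known in advance, it determines $g$ by Theorem 6.

**Example 2.** Both moments together can also fail. Let $\mathbf i_1,\mathbf i_2,\mathbf i_3$ be the imaginary quaternion units. On the unit quaternions $S^3\subset\mathbb R^4$, consider the linear Stratonovich equation with periodic coefficients
$$dx=\sum_{j=1}^3g_j(t)\,\mathbf i_jx\circ dw^j,\qquad g_1^2=1+\theta\cos(2\pi t/\delta),\quad g_2^2=2,\quad g_3^2=1,$$
where $|\theta|<1$. Its generator is $\frac12\sum_jg_j^2(t)V_j^2$, where $V_j$ is the vector field $\mathbf i_jx$. The harmonic polynomials of degree $n$ form a sum of representations of spin $n/2$, and the $V_j^2$ commute in spins $0$, $\frac12$ and $1$. The conditional mean and covariance at lag $\delta$ thus depend only on the integrals $\int_0^\delta g_j^2\,dt$. Without noise, the innovation criterion is constant in $\theta$.

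In spin $\frac32$, the operator $V_2^2$ has eigenvalues $-1$ and $-9$, and $V_1^2$ has a nonzero entry between the two eigenspaces. By Duhamel's formula, the derivative at $\theta=0$ of the corresponding entry of $P_\theta$ is a nonzero multiple of $\int_0^\delta e^{4t}\cos(2\pi t/\delta)\,dt\ne0$. So $\theta\mapsto P_\theta$ is one-to-one near $0$.

Each $P_\theta$ is self-adjoint for the uniform law, because $g_j(\delta-t)=g_j(t)$. It is injective, because it is invertible on each space of harmonic polynomials. Theorem 8 therefore applies with $h(x)=x$. After Gaussian noise of any known positive definite variance is added, the predictor determines the law of the data. By deconvolution it determines $P_\theta$, and hence $\theta$ near $0$.

## 4 Conclusions

For regular scalar diffusions in Gaussian noise, the identifiability assumption of the innovation method always holds, however distant the observations are. The predictor determines the whole model except for one scale factor in the Ornstein–Uhlenbeck case, and the exact innovation estimator is strongly consistent. For reversible models of any dimension satisfying (14), the two conditional moments determine the law of the observations. The examples show that observation noise can make identifiable a parameter that the method misses in noise free data.

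Multidimensional models that violate (14), and nonreversible ones such as the Van der Pol oscillators considered by Jimenez (2012), are not covered by these results.

## 5 Appendix

**Proof of Lemma 3.** Here the eigenfunctions are indexed by $n=0,1,2,\dots$ By (P1), $x\mapsto p(x,\cdot)$ is continuous into $L^2(\pi)$, so $1_{[-R,R]}P$ is Hilbert–Schmidt. Since $\varphi$ vanishes at infinity, $T$ is compact. It is positive and injective, and its eigenfunctions are continuous.

Let $W_n=\{x_1<\dots<x_n\}$. The $n$-th exterior power of $T$ acts on $L^2(W_n,\pi^{\otimes n})$, and its kernel is strictly positive by (P2). By Jentzsch's theorem its largest eigenvalue $\tau_0\cdots\tau_{n-1}$ is simple, so $\tau_{n-1}>\tau_n$. The corresponding eigenfunction $\Delta_n=\det[\psi_{i-1}(x_j)]_{i,j\le n}$ has constant sign, and the eigenvalue equation shows that it has no zeros. Choose the signs of the $\psi_n$ so that every $\Delta_n$ is positive, and put $\Delta_0=1$. Below, the arguments of a determinant are always arranged in increasing order.

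*(a) and (b).* On $W_{n+1}$, let
$$\eta=\frac{\det[\psi_i(x_j)]_{\,i\in\{0,\dots,n-1,n+1\}}}{\Delta_{n+1}} .$$
Let $R$ be a set of $n$ points, and let $s<t$ lie in the same component of $\mathbb R\setminus R$. Sylvester's determinant identity gives
$$\eta(R,t)-\eta(R,s)=\frac{\Delta_n(R)\,\Delta_{n+2}(R,s,t)}{\Delta_{n+1}(R,s)\,\Delta_{n+1}(R,t)}>0 .$$
So $\eta$ is strictly increasing in each coordinate. The case $n=0$ proves (a).

Write $\Delta=\Delta_{n+1}$. For $s<t<s'<t'$ and a set $R$ of $n-1$ other points, the Plücker relation reads
$$\Delta(R,s,s')\Delta(R,t,t')=\Delta(R,s,t')\Delta(R,t,s')+\Delta(R,s,t)\Delta(R,s',t').$$
Hence
$$\Delta(x\wedge y)\,\Delta(x\vee y)\ge\Delta(x)\,\Delta(y) \tag{15}$$
when $x,y\in W_{n+1}$ differ in at most two coordinates. For general $x$ and $y$, join $x\wedge y$ to each of them by raising one coordinate at a time, starting with the highest index. The coordinatewise maxima of points of the two paths form a grid in $W_{n+1}$. Multiplying the inequalities for the cells of this grid gives (15).

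The FKG inequality states that, if a probability density with respect to a product measure satisfies (15), then coordinatewise increasing square integrable functions have nonnegative covariance (Karlin & Rinott 1980). Apply it to the probability $\Delta^2\pi^{\otimes(n+1)}$ on $W_{n+1}$. Expansion of the determinants gives $E\eta=0$, $E\eta^2=1$ and
$$\operatorname{Cov}\Big(\eta,\sum_ix_i\Big)=\langle\psi_n,x\psi_{n+1}\rangle .$$
This number is therefore nonnegative. Suppose that it is zero. For every $F$ whose partial derivatives are bounded by $1$, both functions $\sum_ix_i\pm F$ are increasing, so $\operatorname{Cov}(\eta,F)=0$. This forces $\eta=0$, a contradiction, and (b) follows.

*(c).* Since $\psi_n/\varphi=\tau_n^{-1}P(\varphi\psi_n)$, we have $\|\psi_n/\varphi\|\le\tau_n^{-1}$. Jensen's inequality for the probability $\psi_n^2\pi$ gives
$$\frac{\|x\psi_n\|^2}{2\Pi}\le\ln\|\psi_n/\varphi\|^2\le2\ln(1/\tau_n).$$

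*(d).* Let $\mathcal Au=\varphi^2Pu$ on $C_b(\mathbb R)$. After $j$ zeros, the prediction law is $u\mapsto\rho(\mathcal A^ju)/\rho(\mathcal A^j1)$. The map $x\mapsto P(x,\cdot)$ is continuous in total variation and $\varphi$ vanishes at infinity, so $\mathcal A$ is compact.

A generalized eigenvector of $\mathcal A$ with nonzero eigenvalue lies in the range of $\mathcal A$, hence in $\varphi L^2(\pi)$. Moreover, $\mathcal A(\varphi y)=\varphi Ty$. The nonzero eigenvalues of $\mathcal A$ are thus among the $\tau_n$, and they are algebraically simple. Therefore $\tau_0^{-j}\mathcal A^ju$ converges uniformly. The identity $\mathcal A^ju=\varphi T^{j-1}(\varphi Pu)$ identifies the limit as $\varphi\psi_0\langle\psi_0/\varphi,u\rangle$. Since $\rho(\varphi\psi_0)>0$, (d) follows. ∎
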